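# FDR Bounds for Online Anomaly Detection with Scores Refitted on a Sliding Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the false discoveries of a conformal anomaly detector whose score is refitted each time its calibration window moves. The normal data are iid and the window contains only normal data. The fitting algorithm is arbitrary, provided that it treats the tested point and the calibration points symmetrically.

Let $b$ be the largest number of normal observations tested between two moves of the window. The results cover the Benjamini-Hochberg (BH) procedure, the online procedure LOND, and investing rules that use reference data only after these have left the window. At level $\alpha$, the expected supremum over time of the false discovery proportion (FDP) is at most $\alpha(\log(b/\alpha)+10)$. With high probability, the FDP after $R$ alarms is at most $\alpha+O(\sqrt{b\log R/R})$. Neither bound depends on the window length, the algorithm, or the delay with which data enter the window. When anomalies may depend on earlier data, the leading term $\alpha\log(b/\alpha)$ is sharp as $\alpha(1+\log b)\to0$.

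Two inequalities take the place of Vovk's independence theorem for growing windows. The cube root of any product of sliding-window conformal e-values has expectation at most 1. A product of $k$ of them has expectation at most $e^k$, and the constant $e$ is optimal.

## 1. Introduction

### 1.1. Context

A conformal anomaly detector ranks each new observation within a calibration set of normal data [14]. In a deployed system this set is usually a sliding window, and the model that scores the data is refitted as the window moves. Each $p$-value is valid on its own. The workload of the operators, however, is determined by the joint behavior of thousands of $p$-values, and consecutive ones share almost all of their calibration data. If their errors come in bursts, the false discovery rate (FDR) can be far above its nominal level. The goal of the present work is to determine how far, without any stability assumption on the learning algorithm.

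### 1.2. Related works

The starting point is the paper of Krönert, Célisse and Hattab [13]. For a fixed score, they relate the FDR of an infinite series to a local criterion through a law of large numbers for finitely dependent variables. They study the speed of convergence by simulation and observe that a sliding calibration set gives a less variable FDP than a fixed one. They also point out that no lower bound on FDR is known for overlapping calibration sets.

The joint law of conformal $p$-values is well understood in two cases. If the calibration set grows and never forgets, the $p$-values are independent for any symmetric algorithm without ties. This is Vovk's theorem [24], [2, Theorem 8.2], which is used for online testing with feedback in [18]. If the score and the calibration set are both fixed, the $p$-values are positively dependent. The BH procedure [4] then controls FDR [3, 19], and uniform FDP bounds are available [8, 22].

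Refitting on a fixed calibration set is much less benign. Bian and Barber [6] construct a symmetric algorithm for which, with probability close to the nominal level, almost every future normal point is flagged. Guarantees that exclude this behavior rely largely on algorithmic stability [16, 17]. FDR can also be controlled by passing to e-values [15, 25], which changes the testing procedure.

For a sliding window of length $n$, the generic approach uses only the range of the dependence [10, 11, 13]. It loses a factor $n$ in the variance. When $n$ is in the thousands and alarms are rare, the resulting bounds carry little information.

The contributions of this paper are as follows.

- Two product inequalities are proved for conformal e-values on a sliding window. They hold for every symmetric algorithm, with constants free of $n$. One of these constants is shown to be optimal.
- The number of false positives is shown to concentrate as for independent tests, up to a factor of order $b$. This remains true when labels are delayed, and when the tested points never enter the window.
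- Time-uniform bounds on FDR and FDP are deduced, together with a matching lower bound on the worst-case FDR.

Several tools are borrowed. The induction inside a block in Lemma 1 is Vovk's argument, and the splitting into residue classes goes back to Hoeffding [10]. Aden-Ali et al. [1] combine backward and forward martingales for growing samples, and the same combination is used in Theorem 3. The passage from null counts to FDR and FDP follows [5, 7, 20, 23]. The lower bound combines the modular-sum score of [6], the construction of Guo and Rao [9], and the adversary of Su [23].

### 1.3. Description of the paper

Section 2 introduces the framework and the detectors. Section 3 states the product inequalities and the concentration of false positives. Section 4 turns these into global guarantees and shows their limits. The proofs are in the Appendix.

## 2. Online anomaly detection with a refitted score

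### 2.1. Statistical framework

Let $(X_t)_{t\ge1}$ be the monitored series, $\mathcal P_0$ the reference distribution, and $\mathcal H_0$ the deterministic set of times at which $X_t$ is normal. A mixture model with independent labels reduces to this case by conditioning on the labels.

Fix $n\ge1$ and put $N=n+1$. Calibration data are read from a reference sequence $(Z_k)_{k\ge1-n}$. The calibration set at time $t$ is
$$\mathcal C_t=(Z_{k(t)-n},\dots,Z_{k(t)-1}),$$
where $t\mapsto k(t)\ge1$ is deterministic and nondecreasing. The *refresh period*
$$b=\max_k\ \#\{t\in\mathcal H_0:\ k(t)=k\}$$
is assumed finite. A refresh need only replace one of the $n$ calibration points.

**Assumption 1.** The $Z_k$ are iid with law $\mathcal P_0$ and are independent of an auxiliary random element $\omega$. There is a filtration $(\mathcal G_t)$ such that, for every $t\in\mathcal H_0$:

- $\mathcal C_t$ is $\mathcal G_{t-1}$-measurable;
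- $X_t$ is $\mathcal G_t$-measurable, has law $\mathcal P_0$, and is independent of $\mathcal G_{t-1}$.

The element $\omega$ holds random seeds and any observations that are independent of the reference sequence. Nothing is assumed about the anomalies. Assumption 1 covers the following schemes.

1. **Immediate labels.** The $k$th normal observation is $Z_k$, and $k(t)-1$ is the number of normal observations before $t$. This is the oracle scheme "Sliding Cal.-$\star$" of [13]. Here $b=1$.
2. **Delayed labels.** The map $k(t)$ is the same, but the $k$th normal observation is $Z_{k+\ell}$. Monitoring starts after $n+\ell$ normal points have been collected, and each later one waits $\ell$ further steps before entering the window. Again $b=1$.
3. **Separate reference stream.** The monitored normal data are independent of $(Z_k)$ and are never labeled. A new reference point arrives at least once every $b$ observations.

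**Definition 1 (Planned quantity).** A random element is *planned for time $t$* if it is $\mathcal G_{t-1}$-measurable and is a measurable function of $\omega$ and of the expired points $Z_k$, $k<k(t)-n$.

Constants are planned. A quantity planned for one time is planned for all later times.

At time $T$, a detector has raised $R_T$ alarms among the first $T$ observations, and $V_T$ of them are at times in $\mathcal H_0$. The criteria of interest are
$$FDP_T=\frac{V_T}{\max(R_T,1)},\qquad FDR_T=\mathbb E[FDP_T].$$

### 2.2. Description of the method

A detector has three components.

1. **Atypicity score.** The score of a point $x$ within a multiset $B$ is $a_t(x;B)=a(x;B,\theta_t)$, where $a$ is measurable and $\theta_t$ is planned for time $t$. The model may thus be pretrained on expired data in any manner, and then refitted on $B$ by any algorithm that ignores the order of $B$.

2. **$p$-value.** Let $B_t$ be the multiset formed by $\mathcal C_t$ and $X_t$. Then
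$$p_t=\frac1N\,\#\{x\in B_t:\ a_t(x;B_t)\ge a_t(X_t;B_t)\}.$$
The score is said to have *no ties* if, for each value of $\theta_t$, it almost surely gives distinct values to $N$ iid points from $\mathcal P_0$.

3. **Detection threshold.** Alarms are raised by a rule of the following type.

**Definition 2 (Budgeted detector).** Let $A(1),A(2),\dots$ be nonnegative numbers. A detector *has budget $A$* if there are thresholds $0\le\varepsilon_t^1\le\varepsilon_t^2\le\cdots$, planned for time $t$, such that for all $r\ge1$ and all $T$:

- $\sum_{t\in\mathcal H_0}\varepsilon_t^r\le A(r)$;
- on the event $\{R_T=r\}$, every alarm $t\le T$ satisfies $p_t\le\varepsilon_t^r$.

This is a form of self-consistency [7]. For $\alpha\in(0,1)$, the following detectors have budget $A(r)=\alpha r$.

- **BH on $m$ observations.** It finds the largest $r$ such that at least $r$ of the $p$-values are at most $\alpha r/m$, and flags those. Take $\varepsilon_t^r=(\alpha r/m)\mathbb 1[t\le m]$.
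- **LOND [12].** It flags $X_t$ when $p_t\le\alpha\gamma_t(R_{t-1}+1)$, for fixed weights $\gamma_t\ge0$ with sum at most 1. Take $\varepsilon_t^r=\alpha\gamma_tr$.
- **Planned investing rules.** These flag $X_t$ when $p_t\le\varepsilon_t$, where $\varepsilon_t\ge0$ is planned and $\sum_{s\le t}\varepsilon_s\le\alpha\max(R_t,1)$. Take $\varepsilon_t^r=\varepsilon_t\mathbb 1[\sum_{s\le t}\varepsilon_s\le\alpha r]$.

When the anomalies are part of $\omega$, the last class contains LORD\* [26], run so that a past decision is used only once all the reference points involved in it have expired.

## 3. Control of false positives with overlapping calibration sets

### 3.1. Motivating example

The following is a version of the example in [6]. Let $\mathcal P_0$ be uniform on the circle $\mathbb R/\mathbb Z$. Let the score of a point be the fractional part of the sum of the *other* points.

If $\sigma$ is the fractional part of the sum of the calibration set, the tested point $x$ has score $\sigma$. A calibration point $z$ has score $\sigma+x-z$ modulo 1, which is at least $\sigma$ exactly when $z$ lies in a certain arc of length $1-\sigma$. By the Glivenko-Cantelli theorem,
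$$p_t=1-\sigma+o_{\mathbb P}(1)\quad\text{as }n\to\infty,\text{ uniformly in }x.\tag{3.1}$$

With a frozen calibration set, all the $p$-values are therefore nearly equal, and no averaging takes place. Replacing a single calibration point makes $\sigma$ independent of its former value. The results below show that one replacement per test restores concentration for every symmetric algorithm.

### 3.2. Main results for products of e-values

**Definition 3 (Window statistic).** A *window statistic at index $k$* is a measurable function $h_k$ of $(Z_{1-n},\dots,Z_k)$ that is symmetric in $Z_{k-n},\dots,Z_{k-1}$. For $1\le i\le N$, let $h_{k,i}$ be its value after $Z_k$ and $Z_{k+1-i}$ are exchanged, and put
$$\bar h_k=\frac1N\sum_{i=1}^Nh_{k,i}.$$
It is a *window e-value* if $h_k\ge0$ and $\bar h_k\le1$.

For example, with immediate labels and $\omega$ fixed, $\mathbb 1[p_t\le\varepsilon]/\varepsilon$ is a window e-value at index $k(t)$ for each $t\in\mathcal H_0$. Indeed, at most $N\varepsilon$ points of a window can have a $p$-value at most $\varepsilon$.

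**Theorem 1 (Cube-root inequality).** Let $Z_{1-n},\dots,Z_K$ be exchangeable and let $h_1,\dots,h_K$ be window e-values. Then, for all $n$ and $K$,
$$\mathbb E\Big[\prod_{k=1}^Kh_k^{1/3}\Big]\le1.$$
The statement is false if $1/3$ is replaced by any exponent larger than $1/2$.

The proof is in Appendix A.2. Independent e-values would allow the exponent 1, while splitting into disjoint windows gives only $1/N$. Each window overlaps up to $2n$ others, yet the inequality is the one obtained for tests that fall into three groups, with independence inside each group.

The next result keeps the exponent 1 and identifies the price per factor.

**Theorem 2 (Joint false alarms).** Under the same assumptions, for every $I\subset\{1,\dots,K\}$,
$$\mathbb E\Big[\prod_{k\in I}h_k\Big]\le\Big(\frac N{(N!)^{1/N}}\Big)^{|I|}\le e^{|I|}.$$
The constant $e$ is optimal. There is a score on the circle, the same at all times, for which iid uniform data with immediate labels satisfy
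$$\lim_{n\to\infty}\ \liminf_{T\to\infty}\ N\,\mathbb P(p_1=\dots=p_T=1/N)^{1/T}=e.$$

The proof is in Appendix A.3. With immediate labels and fixed thresholds, any $k$ given false alarms thus occur together with probability at most $e^k$ times the product of their levels. The extremal score is the distance to the next neighbor on the circle. Its runs of false alarms are exponentially more likely than under independence. This cannot happen for $n=1$ and a time-invariant score, where a run is a walk in a tournament and the bound of [21] applies.

### 3.3. Extension to delayed labels and slow refreshing

From now on, put
$$c=3\ \text{ with immediate labels},\qquad c=14b\ \text{ in general}.$$

**Theorem 3 (Concentration of false positives).** Under Assumption 1, let $\varepsilon_t\ge0$ be planned for time $t$, let $T<\infty$, and put
$$V=\sum_{t\in\mathcal H_0,\,t\le T}\mathbb 1[p_t\le\varepsilon_t],\qquad \mu=\sum_{t\in\mathcal H_0,\,t\le T}\varepsilon_t.$$

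1. One has $\mathbb E V\le\mathbb E\mu$ and, for $0\le\lambda<1/c$,
$$\mathbb E\exp\Big(\lambda V-\frac{\lambda\mu}{1-c\lambda}\Big)\le1.$$
2. If $\mu\le\mu_0$ for a constant $\mu_0$, then for all $x>0$,
$$\mathbb P\big(\sqrt V\ge\sqrt{\mu_0}+\sqrt{cx}\big)\le e^{-x}.$$
3. If $\mu=\mu_0$, the score has no ties and every $N\varepsilon_t$ belongs to $\{0,\dots,N\}$, then also
$$\mathbb P\big(\sqrt V\le\sqrt{\mu_0}-\sqrt{cx}\big)\le e^{-x}.$$

With $c=14b$, the same statements hold when $V$ is replaced by
$$H=\sum_{t\in\mathcal H_0,\,t\le T}\mathbb P(p_t\le\varepsilon_t\mid\mathcal G_{t-1}).$$

The proof is in Appendix A.4. The last statement complements the impossibility result of [6]. A single calibration set may have a conditional false alarm probability close to 1. Along a sliding window, the time average of these probabilities is nevertheless exponentially unlikely to exceed the nominal level by a fixed amount.

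## 4. Global guarantees over the full time series

### 4.1. Bounds on FDR and FDP

**Theorem 4 (Time-uniform bounds).** Under Assumption 1, consider any detector with budget $A(r)=\alpha r$, where $\alpha\in(0,1)$.

1. One has
$$\mathbb E\Big[\sup_TFDP_T\Big]\le\alpha\Big(\log\frac c\alpha+7\Big)\le\alpha\Big(\log\frac b\alpha+10\Big).$$
2. For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T$ with $R_T\ge1$,
$$\sqrt{FDP_T}\le\sqrt\alpha+\sqrt{\frac{c\log\big(R_T(R_T+1)/\delta\big)}{R_T}}.$$

The proofs of this theorem and of its corollaries are in Appendix A.5. The first statement bounds FDR at any time, even one chosen after seeing the data. Its additive constant makes it informative only for small $\alpha$. The second statement can be evaluated from the observed number of alarms. It implies that $\limsup_T FDP_T\le\alpha$ almost surely on $\{R_T\to\infty\}$, at a rate free of $n$.

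Control at a prescribed level is obtained by reducing the budget.

**Corollary 1 (Prescribed level).** Under Assumption 1, any detector with budget
$$A(r)=\max\Big\{\frac\delta2,\ \Big(\sqrt{\alpha r}-\sqrt{c\log(2r(r+1)/\delta)}\Big)_+^2\Big\}$$
satisfies $\mathbb P(\sup_TFDP_T>\alpha)\le\delta$, and hence $\mathbb E[\sup_TFDP_T]\le\alpha+\delta$.

This budget is nondecreasing, so it can replace $\alpha r$ in each detector of Section 2.2. It is conservative for the first alarms, but $A(r)/(\alpha r)\to1$.

### 4.2. Consequences for the BH procedure

The next result uses the tuning $n=\nu m/\alpha-1$ of [13]. With this tuning, BH flags the same points whether it is applied to $p_t$ or to the empirical $p$-value $(Np_t-1)/n$.

**Corollary 2 (Two-sided control).** Under Assumption 1, apply BH at level $\alpha$ to $m$ observations, $m_0$ of which are normal. Assume that the score has no ties and that $N\alpha/m$ is an integer. With probability at least $1-\delta$, either the number $R$ of alarms is zero or
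$$\Big|\sqrt{FDP}-\sqrt{\alpha m_0/m}\Big|\le\sqrt{\frac{c\log(2R(R+1)/\delta)}R}.$$

This answers the question of a lower bound for overlapping calibration sets in the regime of many alarms. It does not give an exact formula for FDR.

**Corollary 3 (From subseries to the full series).** Under Assumption 1, cut the series into disjoint subseries of length $m$ and apply BH at level $\alpha$ to each. With probability at least $1-\delta$, the following holds for every $K$. If the first $K$ subseries contain $R\ge1$ alarms in total, then
$$\sqrt{FDP_{Km}}\le\sqrt\alpha+\sqrt{\frac cR\Big[K\log\frac{e(R+K)}K+\log\frac{K(K+1)R(R+1)}\delta\Big]}.$$

Local BH is therefore nearly valid globally once the average number of alarms per subseries is large compared with $b\log(2b)$. No condition on the law or the positions of the anomalies is needed.

### 4.3. Can the guarantees be improved?

**Theorem 5 (Matching lower bound).** For every $\eta>0$ there is $\eta_0>0$ with the following property. Suppose that $\alpha(1+\log b)\le\eta_0$. Then there are $m$, a score, and a series with a separate reference stream and refresh period $b$, such that BH satisfies
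$$FDR_m\ge(1-\eta)\,\alpha\log(b/\alpha)$$
for all sufficiently large $n$. The anomalies in this series depend on earlier data. If moreover $b\ge1/\eta_0$, there is such an example with no anomalies and $FDR_m\ge(1-\eta)\alpha\log b$.

The proof is in Appendix A.6. Together with Theorem 4, it shows that the worst-case FDR is $(1+o(1))\alpha\log(b/\alpha)$ as $\alpha(1+\log b)\to0$.

The term $\alpha\log(1/\alpha)$ is already present for independent null $p$-values with unrestricted alternatives [23]. To first order, arbitrary refitting on overlapping windows thus adds exactly $\alpha\log b$. It adds nothing when the window moves at every test.

The restriction on investing rules cannot simply be removed.

**Proposition 1 (Unplanned thresholds).** Let $\alpha\in(0,1)$ and $\eta>0$. With immediate labels, there are a score, deterministic anomalies, and thresholds depending only on past decisions, such that $\sum_t\varepsilon_t\le\alpha$ and $FDR_T\ge1/2-\eta$ for some $n$ and $T$.

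The proof is in Appendix A.7.

## 5. Conclusion

For iid normal data and a clean sliding window, the false discoveries of a budgeted detector can be bounded without knowing anything about its learning algorithm beyond symmetry. The bounds depend on how often the window moves. They do not depend on its length or on the labeling delay.

The results do not cover serially dependent normal data or windows cleaned by the detector's own decisions. They also do not cover the threshold of [13] computed on overlapping subseries, which is not planned. No claim is made about power. The best exponent in Theorem 1 lies between $1/3$ and $1/2$, and its value remains open.

## Appendix A. Proofs

### A.1. Two lemmas

The value $h_{k,i}$ depends only on the points before the window, on $Z_{k+1-i}$, and on the multiset of the other window points. A permutation of the window therefore permutes $h_{k,1},\dots,h_{k,N}$ in the same way. In particular, any sum $\sum_{i\le j}f(h_{k,i})$ is symmetric in the last $j$ points of the window.

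For a shift $s\in\{1,\dots,N\}$, let $j_s(k)\in\{1,\dots,N\}$ be congruent to $k+s$ modulo $N$. This is the position of $k$ in its block when the indices are cut into blocks of length $N$. As $s$ varies, $j_s(k)$ takes each value once.

**Lemma 1.** Let $Z_{1-n},\dots,Z_K$ be exchangeable and fix $s$. For $1\le k\le K$, let $g_k\ge0$ be a function of $(Z_{1-n},\dots,Z_k)$ such that:

- $g_k$ is symmetric in the $j_s(k)-1$ points preceding $Z_k$;
- its average over the exchanges of $Z_k$ with $Z_{k+1-i}$, $1\le i\le j_s(k)$, is at most 1.

Then $\mathbb E\prod_kg_k\le1$.

*Proof.* Put $g_k=1$ for $k\le0$ and $\beta=K-j_s(K)$. The claim is that, for $\beta\le k\le K$ and every $F\ge0$ symmetric in $Z_{\beta+1},\dots,Z_k$,
$$\mathbb E[g_{\beta+1}\cdots g_kF]\le\mathbb EF.$$
This is trivial for $k=\beta$. For $k>\beta$, the function $g_kF$ is symmetric in $Z_{\beta+1},\dots,Z_{k-1}$, so by induction the left side is at most $\mathbb E[g_kF]$. The $k-\beta=j_s(k)$ exchanges preserve both $F$ and the law of the sequence. Averaging over them gives $\mathbb E[g_kF]\le\mathbb EF$.

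Now take $k=K$ and $F=\prod_{l\le\beta}g_l$, which does not involve the last block. This removes the last block from the product. The earlier blocks are removed in the same way. ∎

**Lemma 2.** For $h>0$ and $v\in[0,1]$, let $\Gamma(v,h)=\int_v^1(h^u-1)\,du/u$. Then
$$\int_0^1e^{2\Gamma(v,h)}\,dv\le e^{h-1}.$$

*Proof.* The function $w\mapsto3+w\log w-2w-e^{1-w}$ and its derivative vanish at $w=1$. Its second derivative is $1/w-e^{1-w}\ge0$, so it is nonnegative on $(0,\infty)$.

Let $\Psi(v)=v\exp\big(h^v-1+2\Gamma(v,h)\big)$. With $w=h^v$,
$$\Psi'(v)=e^{2\Gamma(v,h)}\,e^{w-1}(3+w\log w-2w)\ge e^{2\Gamma(v,h)}.$$
Integrate over $[0,1]$ and use $\Psi(0)=0$ and $\Psi(1)=e^{h-1}$. ∎

### A.2. Proof of Theorem 1

One may assume $h_k>0$. The general case follows by replacing $h_k$ with $(1-\eta)h_k+\eta$ and applying Fatou's lemma as $\eta\to0$.

Let $U_1,\dots,U_N$ be auxiliary iid uniform variables on $[0,1]$, with order statistics $U_{(1)}<\dots<U_{(N)}$. For a number $h>0$, define
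$$f_j(h)=\mathbb E\big[h^{U_{(j)}}\big],\qquad G_i(h)=\sum_{j=i}^N\frac{f_j(h)-1}j.$$
Jensen's inequality gives $f_j(h)\ge h^{j/(N+1)}$, so
$$\prod_{j=1}^Nf_j(h)^{1/N}\ge h^{1/2}.\tag{A.1}$$
The density of $U_{(j)}$ at $u$ is $(j/u)\,\mathbb P(\mathrm{Bin}(N,u)=j)$. Hence
$$G_i(h)=\int_0^1\frac{h^u-1}u\,\mathbb P(U_{(i)}\le u)\,du=\mathbb E\,\Gamma(U_{(i)},h).\tag{A.2}$$
Finally, put
$$Y_k=\sum_{i=1}^NG_i(h_{k,i})=\sum_{j=1}^N\frac1j\sum_{i=1}^j\big(f_j(h_{k,i})-1\big).$$

*Step 1: exchanges inside blocks.* Fix a shift $s$. With $j=j_s(k)$, let
$$M_k=\frac1j\sum_{i=1}^jf_j(h_{k,i}),\qquad g_k=f_j(h_k)\,e^{1-M_k}.$$
Since $M_k$ is symmetric in the last $j$ points, $g_k$ has the symmetry required in Lemma 1. Its average over the $j$ exchanges is $M_ke^{1-M_k}\le1$. Thus $\mathbb E\prod_kg_k\le1$.

The geometric mean of these $N$ products, one for each shift, is at most their arithmetic mean. It therefore has expectation at most 1. By (A.1),
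$$\mathbb E\prod_kh_k^{1/2}e^{-Y_k/N}\le1.\tag{A.3}$$

*Step 2: permutations of whole windows.* Fix the data and write $y_i=h_{k,i}$. The vector $\tau$ of ranks of $U_1,\dots,U_N$ is a uniform permutation, independent of the order statistics. By (A.2),
$$G_{\tau(i)}(y_i)=\mathbb E[\Gamma(U_i,y_i)\mid\tau].$$
By Jensen's inequality and Lemma 2, the average of $e^{2Y_k}$ over all permutations of the window satisfies
$$\mathbb E\exp\Big(2\sum_iG_{\tau(i)}(y_i)\Big)\le\prod_i\mathbb E\,e^{2\Gamma(U_i,y_i)}\le\exp\Big(\sum_i(y_i-1)\Big)\le1.$$

For $l\le k-N$, the variable $Y_l$ does not involve the window at $k$. Factors can therefore be removed one at a time, starting from the last, which gives $\mathbb E\prod_{k\equiv s\ (\mathrm{mod}\ N)}e^{2Y_k}\le1$ for each $s$. The geometric mean over $s$ yields
$$\mathbb E\prod_ke^{2Y_k/N}\le1.\tag{A.4}$$

*Step 3: combination.* Since
$$h_k^{1/3}=\big(h_k^{1/2}e^{-Y_k/N}\big)^{2/3}\big(e^{2Y_k/N}\big)^{1/3},$$
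the inequality follows from (A.3), (A.4) and Hölder's inequality.

*Exponents above $1/2$.* Take $n=1$, independent uniform signs $Z_k$, and $h_k=1+\eta D_k$ with $D_k=(-1)^k(Z_k-Z_{k-1})$. Then $\bar h_k=1$, $\mathbb ED_k^2=2$ and $\mathbb E[D_kD_{k+1}]=1$, and the other covariances vanish. As $\eta\to0$,
$$\mathbb E\prod_kh_k^q=1+\eta^2q\big(q(2K-1)-K\big)+O(\eta^3).$$
For $q>1/2$, this exceeds 1 when $K$ is large and $\eta$ is small. ∎

### A.3. Proof of Theorem 2

Fix $s$. Take $g_k=j_s(k)h_k/N$ for $k\in I$ and $g_k=1$ otherwise. For $k\in I$, the average in Lemma 1 is $N^{-1}\sum_{i\le j_s(k)}h_{k,i}\le1$. Hence
$$\mathbb E\prod_{k\in I}h_k\le\prod_{k\in I}\frac N{j_s(k)}.$$
The geometric mean over $s$ gives the first bound. The second follows from $N!\ge(N/e)^N$.

For optimality, let the score of a point be the length of the arc from it to the next point of the multiset, in the positive direction. The increments $D_k=Z_k-Z_{k-1}$ modulo 1 are iid uniform on $[0,1)$.

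Put $L=\lceil\sqrt n\rceil$ and $\zeta=L/(n+3L)$. Cut the increments into consecutive groups of $L$. Consider the event that each of the first $\lceil(T+n)/L\rceil$ groups has sum less than $\zeta$. Each group does so with probability $\zeta^L/L!$, independently of the others.

The $n$ increments inside a window meet at most $n/L+2$ groups. On the event, their sum is less than $(n/L+2)\zeta=1-\zeta$. The window points then lie on the circle in their order of arrival. The arc after the newest point is longer than $\zeta$, and all the other arcs are shorter than $\zeta$. So $p_t=1/N$ for every $t\le T$, and
$$\liminf_{T\to\infty}N\,\mathbb P(p_1=\dots=p_T=1/N)^{1/T}\ge\frac N{n+3L}\cdot\frac L{(L!)^{1/L}}.$$
The right side tends to $e$. The left side is at most $e$, by the upper bound applied to $h_t=N\,\mathbb 1[p_t=1/N]$. ∎

### A.4. Proof of Theorem 3

For nonnegative variables $P,Q$ and $d>0$, write $P\approx_dQ$ if
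$$\mathbb E\exp\Big(\lambda P-\frac{\lambda Q}{1-d\lambda}\Big)\le1\quad\text{for all }\lambda\in(-\infty,1/d).$$
This relation has the following properties.

**(a)** It is symmetric, because $\lambda\mapsto-\lambda/(1-d\lambda)$ is an involution of $(-\infty,1/d)$. It is preserved when $d$ increases, and it implies $bP\approx_{bd}bQ$.

**(b)** If $P\approx_{u^2}Q$ and $Q\approx_{v^2}W$ with $u,v>0$, then $P\approx_{(u+v)^2}W$.

To see this, let $\sigma=u+v$, $\lambda<1/\sigma^2$ and $\lambda'=\lambda/(1-u\sigma\lambda)$. Apply the first relation with parameter $\lambda\sigma/u<1/u^2$ and the second with parameter $\lambda'\sigma/v<1/v^2$. This gives
$$\mathbb E\exp\Big(\frac\sigma u(\lambda P-\lambda'Q)\Big)\le1,\qquad\mathbb E\exp\Big(\frac\sigma v\Big(\lambda'Q-\frac{\lambda W}{1-\sigma^2\lambda}\Big)\Big)\le1.$$
Hölder's inequality with weights $u/\sigma$ and $v/\sigma$ proves (b).

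**(c)** If finitely many variables $\xi_t\in[0,1]$ are adapted to a filtration $(\mathcal F_t)$, then
$$\sum_t\xi_t\approx_1\sum_t\mathbb E[\xi_t\mid\mathcal F_{t-1}].$$
This follows by successive conditioning from $e^{\lambda\xi}\le1+(e^\lambda-1)\xi$ and from $e^\lambda-1\le\lambda/(1-\lambda)$ for $\lambda<1$.

*Virtual tests.* For $t\in\mathcal H_0$, let $q_t(z)$ be the value of $\mathbb 1[p_t\le\varepsilon_t]$ when $X_t$ is replaced by $z$, with $\mathcal C_t$, $\theta_t$ and $\varepsilon_t$ held fixed. By Assumption 1,
$$\mathbb P(p_t\le\varepsilon_t\mid\mathcal G_{t-1})=\int q_t\,d\mathcal P_0.$$
Now apply each test to the next reference point. Define
$$\varphi_k=\frac1b\sum_{t\in\mathcal H_0,\ t\le T,\ k(t)=k}q_t(Z_k)\in[0,1],\qquad S=\sum_k\varphi_k,\qquad\bar S=\sum_k\bar\varphi_k.$$

Condition on $\omega$. Since $\theta_t$ and $\varepsilon_t$ are planned, they do not involve the window at $k(t)$. So $\varphi_k$ is a window statistic. At most $N\varepsilon_t$ points of a window have a $p$-value at most $\varepsilon_t$, and therefore $b\bar S\le\mu$. Equality holds almost surely under the conditions of statement 3.

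For $\lambda<1/3$, define the window e-values
$$h_k=\frac{e^{3\lambda\varphi_k}}{N^{-1}\sum_ie^{3\lambda\varphi_{k,i}}}.$$
The denominator is at most $1+(e^{3\lambda}-1)\bar\varphi_k\le\exp\big(3\lambda\bar\varphi_k/(1-3\lambda)\big)$. Theorem 1, followed by integration over $\omega$, gives $S\approx_3\bar S$.

*Return to the actual tests.* With immediate labels, $V=S$. In general, the sum of the conditional expectations $\mathbb E[\varphi_k\mid\omega,(Z_l)_{l<k}]$ equals $H/b$. Properties (a) and (c) then give
$$V\approx_1H\approx_bbS\approx_{3b}b\bar S.$$
Since $(1+\sqrt b+\sqrt{3b})^2\le14b$, property (b) yields $V\approx_cb\bar S$ and $H\approx_{14b}b\bar S$. Moreover $\mathbb EV=\mathbb EH=b\,\mathbb ES=b\,\mathbb E\bar S$, the last equality by exchangeability. This proves statement 1.

For $y,\mu_0>0$, the choice $\lambda=(1-\sqrt{\mu_0/y})/c$ gives
$$\lambda y-\frac{\lambda\mu_0}{1-c\lambda}=\frac{(\sqrt y-\sqrt{\mu_0})^2}c.$$
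Markov's inequality gives statement 2 when $y>\mu_0$ and statement 3 when $y<\mu_0$. The cases $y=0$ and $\mu_0=0$ follow by taking limits. The argument for $H$ is identical. ∎

### A.5. Proofs of Theorem 4 and Corollaries 1 to 3

Let $V^r=\#\{t\in\mathcal H_0:\ p_t\le\varepsilon_t^r\}$ and $V^0=0$. This sequence is nondecreasing in $r$, and $V_T\le V^{R_T}$. By monotone convergence, the upper bounds of Theorem 3 apply to $V^r$ with $\mu$ replaced by $A(r)$.

*Proof of Theorem 4.* Put $r_0=\lceil c/\alpha\rceil$. Then
$$\max_{r\le r_0}\frac{V^r}r\le\sum_{r=1}^{r_0}\frac{V^r-V^{r-1}}r=\sum_{r=1}^{r_0-1}\frac{V^r}{r(r+1)}+\frac{V^{r_0}}{r_0}.$$
Since $\mathbb EV^r\le\alpha r$, the expectation is at most $\alpha(1+\log r_0)$.

For $i\ge1$, $\rho=2^ir_0$ and $\rho/2<r\le\rho$,
$$\frac{V^r}r\le4\alpha+\frac{2(V^\rho-2\alpha\rho)_+}\rho.$$
Theorem 3 with $\lambda=1/(2c)$ gives $\mathbb E\exp\big((V^\rho-2\alpha\rho)/(2c)\big)\le1$. As $y_+\le(2c/e)e^{y/(2c)}$, it follows that $\mathbb E(V^\rho-2\alpha\rho)_+\le2c/e$. Summing over $i$,
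$$\mathbb E\sup_{r\ge1}\frac{V^r}r\le\alpha(1+\log r_0)+4\alpha+\frac{4c}{er_0}\le\alpha\Big(\log\frac c\alpha+\log\frac43+5+\frac4e\Big).$$
The constant is less than 7, and $\log14<3$. This proves statement 1.

For statement 2, apply Theorem 3 to each $V^r$ with $x=\log(r(r+1)/\delta)$. The error probabilities sum to $\delta$. ∎

*Proof of Corollary 1.* Only finitely many $r$ have $A(r)=\delta/2$. If there are any, Markov's inequality at the largest one shows that all the corresponding $V^r$ vanish with probability at least $1-\delta/2$. For every other $r$, Theorem 3 gives $\mathbb P(V^r\ge\alpha r)\le\delta/(2r(r+1))$. These bounds sum to at most $\delta/2$. ∎

*Proof of Corollary 2.* On $\{R=r\}$, the number of false positives is exactly $V^r$. Here $\mu=\alpha rm_0/m$, and $N\alpha r/m$ is an integer. Apply statements 2 and 3 of Theorem 3 with $x=\log(2r(r+1)/\delta)$, and sum over $1\le r\le m$. ∎

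*Proof of Corollary 3.* Fix $K$ and a possible vector of alarm counts $(r_1,\dots,r_K)$ with sum $r\ge1$. It determines the deterministic thresholds $\alpha r_i/m$ on subseries $i$, for which $\mu\le\alpha r$. There are at most $\binom{r+K}K\le(e(r+K)/K)^K$ such vectors. Apply Theorem 3 to each of them with
$$x=K\log\frac{e(r+K)}K+\log\frac{K(K+1)r(r+1)}\delta,$$
and sum over the vectors, over $r$ and over $K$. ∎

### A.6. Proof of Theorem 5

*Step 1: prescribing the dependence.* Let $g:[0,1]^2\to(0,1)$ send the uniform law to the uniform law. Normal points are pairs $(y,u)$, uniform on $(\mathbb R/\mathbb Z)\times[0,1]$. Give $(y,u)$ the score $-g(\sigma,u)$, where $\sigma$ is the sum modulo 1 of the first coordinates of the other points.

Test $K$ groups of $b$ independent normal observations, and move the window by one point between groups. Let $\sigma_i$ be the sum modulo 1 over the $i$th calibration set. The $\sigma_i$ are iid uniform, since each involves a new reference point.

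Consider a tested point $(y,u)$ in group $i$. The total $\sigma_i+y$ modulo 1 is independent of the calibration set. Given this total, the calibration scores are iid uniform on $(-1,0)$. By the Glivenko-Cantelli theorem, the $p$-value of the tested point is $g(\sigma_i,u)+o_{\mathbb P}(1)$ as $n\to\infty$.

Anomalies take two extra values, $\oplus$ and $\ominus$, with scores $1$ and $-1$. In their presence the calibration points receive the score 0. Their $p$-values are thus $1/N$ and 1.

*Step 2: choice of $g$.* Fix $\zeta\in(0,1/4)$ and take $\eta_0\le\zeta$. Put
$$r_0=\lceil2/\zeta^3\rceil,\qquad r_1=\lfloor\zeta b/\alpha\rfloor,\qquad K=\lceil1/\alpha\rceil,\qquad m=Kb+r_1.$$
Then $m\le(1+\zeta)Kb$, and $r_1\ge r_0$ if $\eta_0$ is small. The last $r_1$ observations are anomalies.

For $r_0\le r\le r_1$, let $v_r=\min(r,b)$ and $q_r=\min(1,(1+\zeta)r/b)$. Then
$$v_r\le bq_r\le(1+\zeta)v_r,\qquad\mathbb P\big(\mathrm{Bin}(b,q_r)\ge v_r\big)\ge1-\zeta.$$
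The last inequality is trivial if $q_r=1$. Otherwise it follows from Chebyshev's inequality and $r\ge2/\zeta^3$.

Choose disjoint intervals $J_r\subset[0,1]$ of lengths $\alpha/(mq_r)$. This is possible because
$$K\sum_r|J_r|\le\alpha\sum_r\frac1{v_r}\le\alpha\Big(1+\log b+\frac{r_1}b\Big)\le2\zeta.\tag{A.5}$$
The rectangle $J_r\times[0,q_r]$ has area $\alpha/m$. Let $g$ map it uniformly onto the interval $(\alpha(r-1)/m,\alpha r/m)$. Let $g$ map the rest of the square uniformly onto the rest of $(0,1)$.

*Step 3: the FDR.* Let $E_{i,r}$ be the event that:

- $\sigma_i\in J_r$;
- no other $\sigma_{i'}$ lies in any of the chosen intervals;
- at least $v_r$ points of group $i$ have $u\le q_r$.

These events are disjoint. By (A.5), $\mathbb P(E_{i,r})\ge(1-3\zeta)\alpha/(mq_r)$.

On $E_{i,r}$, set $r-v_r$ anomalies to $\oplus$. All other anomalies are set to $\ominus$. On $E_{i,r}$, apart from an event whose probability vanishes as $n\to\infty$, at least $v_r$ normal and exactly $r-v_r$ anomalous $p$-values are at most $\alpha r/m$. BH flags all of these and never flags $\ominus$, so $FDP_m\ge v_r/r$. Therefore
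$$\liminf_{n\to\infty}FDR_m\ge(1-3\zeta)\sum_{r=r_0}^{r_1}\frac{K\alpha v_r}{mq_rr}\ge\frac{1-3\zeta}{(1+\zeta)^2}\,\alpha\Big(\log\frac b\alpha-\log\frac{r_0}\zeta\Big).$$
Choosing first $\zeta$ and then $\eta_0$ small proves the first claim.

For the second claim, take $r_1=b$ and $m=Kb$. Then $v_r=r$, so no anomalies are needed, and the bound $2\zeta$ in (A.5) still holds. The same computation gives the lower bound
$$\frac{1-3\zeta}{(1+\zeta)^2}\,\alpha(\log b-\log r_0),$$
which suffices when $b\ge1/\eta_0$. ∎

### A.7. Proof of Proposition 1

Use the score of Section 3.1 and let $T=2M$. Normal observations occur at even times. Each odd time carries the same anomalous symbol $\ast$, which shares its calibration set with the next normal observation.

The score of $\ast$ is $1$ if the sum $\sigma$ of its calibration set, taken modulo 1, exceeds $1-\alpha/4$. It is $-1$ otherwise. In the presence of $\ast$, the calibration points have score 0. The $p$-value of $\ast$ is therefore $1/N$ in the first case and 1 in the second.

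Use the threshold $\alpha/(2M)$ at odd times until the first alarm. Use $\alpha/2$ at the step following that alarm, and 0 at all other times. These thresholds sum to at most $\alpha$.

The $M$ values of $\sigma$ are iid uniform. For $N\ge2M/\alpha$, a first alarm thus occurs with probability $1-(1-\alpha/4)^M$. By (3.1), the next normal observation is then flagged as well, apart from an event whose probability vanishes as $n\to\infty$. Hence
$$\lim_{n\to\infty}FDR_T=\tfrac12\big(1-(1-\alpha/4)^M\big),$$
which exceeds $1/2-\eta$ for large $M$. ∎
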